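# Kelly Bidding with Reservations Keeps a Constant Fraction of Utility at Pure Equilibria against One Misbehaving User

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kelly mechanism divides a resource in proportion to bids. Suppose that one misbehaving user will pay $\theta$ for each unit of utility that he destroys. The benign users are then guaranteed a fraction $\min\{3/4,1/(1+\theta)\}$ of their maximum total utility, and no more. We ask how much of this loss an operator can avoid if he can neither recognize the misbehaving user nor limit the number of his identities.

For pure Nash equilibria of the simultaneous-move game, the decay in $\theta$ can be removed. We add a reservation to each Kelly bid and deter overbooking by a prohibitive surcharge that is never paid at equilibrium. For concave, differentiable utilities, every equilibrium then retains $1/2-\varepsilon$ of the maximum utility, whatever $\theta$ is. Equilibria exist for all $\theta$ if utilities are linear. Under the usual curvature assumption of this model, they exist without the misbehaving user and for $\theta\ge5$, and a variant that retains $3/8-\varepsilon$ has equilibria for all $\theta$. No mechanism that allocates the whole resource can guarantee more than $1/2$ both without and with an arbitrarily strong misbehaving user. The second number in the bid is needed: among such mechanisms with one-number bids that are neutral to splitting and merging, the best guarantee for all $\theta\le\Theta$ is $(1+o(1))/\sqrt\Theta$.

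## I. Introduction

Sharing a divisible resource among users with different valuations is a basic task in networks and computing systems. In Kelly's mechanism [1], each user pays a bid and receives a proportional share. When users anticipate their effect on the price, the Nash equilibrium (NE) still attains $3/4$ of the maximum total utility [2]. The mechanism also needs no notion of identity, since spreading a bid over many accounts changes nothing.

The picture changes when a user bids in order to harm the others. Vulimiri et al. [3] and Xu et al. [4] describe such a user by a *willingness factor* $\theta$, the price he will pay to destroy one unit of benign utility. They show that the worst-case fraction of utility retained by the benign users is
$$\min\Big\{\frac34,\ \frac1{1+\theta}\Big\}.\tag{1}$$
A determined attacker therefore destroys almost everything. The countermeasure studied in [4] is to charge him a higher price. This requires recognizing him, and it lowers the guarantee when a benign user is charged by mistake.

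*How far can (1) be improved by an operator who sees only anonymous bids?* There is reason to be pessimistic. A misbehaving user can look exactly like a benign user with a very high valuation, whom an efficient mechanism should serve. A cap on the share of each account would stop him, but he evades it by opening more accounts.

We show that prices can enforce such a cap at equilibrium. A fraction $\beta<1/2$ of the resource can be reserved, and the rest is shared by Kelly bidding. We add two small rebates, one on a user's own reservation and one on his whole share when reservable capacity is left unclaimed. Together they make reservations attractive exactly to users whose *total* share is below $1-\beta$. Small users therefore fill the reservable capacity, and a large user gives his reservations up, however many accounts he holds.

Our contributions concern pure equilibria on a single resource, with at most one misbehaving user.

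- **A guarantee independent of $\theta$.** With a prohibitive overbooking surcharge, no user holds more than $1-\beta$ at any NE. For suitable parameters, every NE retains nearly $\beta$ of the maximum utility under attack, and nearly $1-\beta$ without attack.
- **Optimality.** For any mechanism that allocates the whole resource, the guarantees without attack and under an arbitrarily strong attack sum to at most one. For linear utilities, the supremum of the guarantees valid for all $\theta\ge0$ is therefore exactly $1/2$.
- **General utilities.** For the utility class of [4], the supremum is also $1/2$ if only $\theta=0$ and $\theta\ge5$ are considered. If an equilibrium must exist for every $\theta$, we place it between $3/8$ and $1/2$, and we do not close this gap.
- **One-number bids.** For $\theta\ge1$, proportional allocation with an arbitrary price curve guarantees at most $1/(1+\sqrt\theta)$. A power price tuned to an upper bound on $\theta$ matches this asymptotically.

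Section II sets up the model, and Section III states the bounds. Section IV evaluates them, Section V examines the scope of the countermeasure, and Section VI discusses earlier work. Section VII concludes. The theorems are proved in the appendix.

## II. Model and Measures

### A. Basic Model

One unit of resource is shared by benign users $\mathcal A_1,\dots,\mathcal A_N$ and a misbehaving user $\mathcal A_0$. User $\mathcal A_i$ receives a share $d_i$ and pays $t_i$.

**Utility Model:** As in [3], [4], the payoffs are
$$V_i=U_i(d_i)-t_i\quad(i\ge1),\qquad V_0=-\theta\sum_{i=1}^NU_i(d_i)-t_0 .$$
The following assumption is in force throughout.

*Assumption* **P**: Each $U_i:[0,1]\to\mathbb R_+$ satisfies:

- (P1) $U_i$ is continuous, strictly increasing and concave, and it is continuously differentiable on $(0,1]$. We allow $U_i'(0)=\infty$.
- (P2) $d^2U_i'(d)$ is nondecreasing on $(0,1]$.

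Condition (P2) says that $U_i(x/z)$ is convex in $z$, so it follows from the assumption in [4] that benign utility is convex in the misbehaving bid. Linear utilities $U_i(d)=v_id$ satisfy **P**, as do $v_i\log(1+d)$ and $v_id^{1-\alpha}$ with $0<\alpha<1$. Note that **P** gives $U_i'>0$ on $[0,1]$.

**Game Model:** A *mechanism* receives a finite multiset of messages. It assigns to each a nonnegative share and a payment in $[0,\infty]$, treating equal messages equally. It is *work-conserving* if the shares sum to one whenever some message is sent.

Each user may send any finite number of messages, and his shares and payments are added up. A user who sends none *abstains*. Users move simultaneously with complete information, and NE always means pure Nash equilibrium. The game **MAL** has $\theta>0$ and $N\ge1$. The game **NOM**, also denoted by $\theta=0$, omits $\mathcal A_0$ and has $N\ge2$.

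**Definition 1** *(Neutral Mechanism).* A mechanism is *neutral* if its messages are nonnegative vectors, and the share and payment of a message are linear in that message, with coefficients that depend only on the sum of all messages. The zero vector stands for abstention, and $0\cdot\infty=0$.

Splitting or merging messages has no effect in a neutral mechanism, so we may assume that each user sends one. The Kelly mechanism is neutral and work-conserving.

### B. Performance Measures

Let $\mathcal U=\sum_{i\ge1}U_i(d_i)$, and let $\mathcal U_{max}$ be its maximum over all allocations. We write $\mathcal U_{mal}$ and $\mathcal U_{nom}$ for its values at an NE of **MAL** and of **NOM**. The ratio $\mathcal U_{mal}/\mathcal U_{max}$ is the measure **B1** of [4]. Any lower bound on it also bounds their measure **B2**, which is $\mathcal U_{mal}/\mathcal U_{nom}$.

**Definition 2** *(Guarantee).* A mechanism *guarantees $\rho$ at $\theta$* for a class of utilities if, for every $N$ and all utilities in the class, an NE exists and every NE has $\mathcal U\ge\rho\,\mathcal U_{max}$.

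### C. The Reservation Kelly Mechanism

The mechanism $\mathrm{RKM}(\beta,k,\eta)$ has a reservable capacity $\beta\in(0,1/2)$, a price exponent $k>0$ and a rebate rate $\eta\in(0,1)$. Put $\gamma=1-\beta$. User $\mathcal A_i$ submits a reservation $r_i\ge0$ and a best-effort bid $x_i\ge0$. Let $R=\sum_ir_i$ and $z=\sum_ix_i$.

If $R\le\beta$ and $z>0$, reservations are honored and the remainder is shared proportionally:
$$\mu=\frac z{1-R},\qquad b_i=\frac{x_i}\mu,\qquad d_i=r_i+b_i .\tag{2}$$
The payment is
$$t_i=\mu^k\Big[d_i-\eta\gamma\,r_i-\eta(\beta-R)\,d_i\Big].\tag{3}$$
The bracket lies between $(1-\eta)d_i$ and $d_i$, so for small $\eta$ all users pay almost the same unit price.

Two rules cover the other profiles.

- If $z=0$, then $d_i=r_i/R$ (zero if $R=0$), and the payment (3) is replaced by zero.
- If $R>\beta$, the reservations are first scaled by $\beta/R$. Each user then pays an additional surcharge $Fr_i$ on his original reservation.

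We take $F=\infty$ until Section V, where we treat finite surcharges. The mechanism is neutral and work-conserving, and it uses no information about $N$, $\theta$ or the utilities.

We also allow $\beta=\eta=0$, in which case the reservation is dropped from the bid. This gives the *power price* $d_i=x_i/z$, $t_i=z^kd_i$. It is the Kelly mechanism for $k=1$, and the mechanism of Caragiannis, Fotakis and Skoulakis [5] for $k\le1$.

## III. Efficiency Loss of Benign Users

### A. Nash Equilibrium

The first theorem is the key property of the payment (3).

**Theorem 1** *(Share Cap).* At every NE of RKM, in **MAL** or **NOM**, at least two best-effort bids are positive, $R=\beta$, and every user has $d_i\le1-\beta$.

The reason is as follows. A user can move an amount $\delta$ from best effort to reservation without changing $\mu$ or anyone's share. His payment then changes by
$$\eta\,\mu^k\,\delta\,(d_i-\gamma).\tag{4}$$
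The sign of (4) depends on his total share, but not on his motives or his number of accounts.

Existence of an NE needs a separate argument, because the game is not concave. Let $\kappa=k$ if $k\le1$, and $\kappa=k-1$ if $k>1$. We take the rebate small enough that
$$(1-\eta)\big(\tfrac32-\beta\big)^{\kappa}\ge1 .\tag{5}$$

**Theorem 2** *(Existence of Nash Equilibrium).* Under **P** and (5), RKM has an NE in each of the following cases:

- (a) $k>1$;
- (b) $\theta=0$;
- (c) the utilities are linear;
- (d) $\beta>0$, $k\le\frac12-\beta$ and $\theta\ge\beta^{-2}$.

### B. Lower and Upper Bounds

Define
$$E(k)=\frac{1+2\sqrt k}{(1+\sqrt k)^2}=1-\frac k{(1+\sqrt k)^2}.$$
For $k\le1$, this is the worst-case efficiency of the power price without a misbehaving user [5]. We have $E(1)=3/4$, and $E(k)\to1$ as $k\to0$.

**Theorem 3** *(Lower Bounds).* Under **P**, for every $N$ and $\theta$, every NE of RKM satisfies
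$$\frac{\mathcal U_{mal}}{\mathcal U_{max}}\ge(1-\eta)E(k)\,\beta\quad\text{in }\mathbf{MAL},\qquad \frac{\mathcal U_{nom}}{\mathcal U_{max}}\ge(1-\eta)E(k)\,(1-\beta)\quad\text{in }\mathbf{NOM}.$$

As $k,\eta\to0$, the sum of these bounds tends to one. No choice of message space does better.

**Theorem 4** *(Upper Bound for All Mechanisms).* Suppose that a work-conserving mechanism guarantees, for linear utilities, $a$ at $\theta=0$ and $b>0$ at some $\theta\ge1$. Then
$$a+\Big(1-\frac1\theta\Big)b\le1 .$$

**Corollary 1** *(Optimal Robustness).* Consider work-conserving mechanisms, and let $a,b>0$.

1. For linear utilities, if $a+b<1$ and $b<1/2$, then some RKM guarantees $a$ at $\theta=0$ and $b$ at every $\theta>0$. If $a+b>1$, no mechanism does.
2. For linear utilities, the supremum of the fractions that one mechanism can guarantee at all $\theta\ge0$ is $1/2$.
3. For the class **P**, this supremum lies in $[3/8,1/2]$. It equals $1/2$ if the guarantee is required only at $\theta=0$ and at all $\theta\ge5$.

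**Proof:** The upper bounds follow from Theorem 4 as $\theta\to\infty$. The lower bounds follow from Theorems 2 and 3, choosing $\beta$, then $k$, and then a small $\eta$ satisfying (5). For item 1, take $b<\beta<\min\{1/2,1-a\}$ and $k$ small. Item 2 is a special case. For item 3, take $\beta$ close to $1/2$, so that $\beta^{-2}\le5$. Then use case (a) with $k$ slightly above one, or case (d) with $k$ small. ∎

We draw two observations.

(1) *The willingness factor need not matter.* The bound (1) tends to zero, while the bounds of Theorem 3 do not contain $\theta$.

(2) *Kelly's worst-case efficiency need not be given up.* With $\beta$ just below $1/4$ and $k,\eta$ small, every NE retains $3/4$ of the maximum without attack. Under any attack, every NE retains nearly $1/4$.

### C. Mechanisms with One-Number Bids

A work-conserving neutral mechanism with bids $x_i\in\mathbb R_+$ necessarily has the form
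$$d_i=x_i/z,\qquad t_i=d_i\,P(z),\qquad P:(0,\infty)\to[0,\infty].\tag{6}$$
We assume neither continuity nor monotonicity of the price curve $P$. It may depend on $\theta$, and it may use infinite prices, as RKM does.

**Theorem 5** *(Square-Root Law).*

- (i) Let $\theta\ge1$, $N=1$ and $U_1(d)=d$. If a mechanism of the form (6) has an NE, then it has one with $\mathcal U_{mal}/\mathcal U_{max}\le1/(1+\sqrt\theta)$.
- (ii) Let $\Theta>1$. For the class **P**, the power price with $k=\Theta^{3/4}$ guarantees
$$\frac1{1+(1+\Theta^{1/4})^2}$$
at every $\theta\in[0,\Theta]$.

Hence the best guarantee of the mechanisms (6) over $\theta\in[0,\Theta]$ is $(1+o(1))/\sqrt\Theta$ as $\Theta\to\infty$.

Changing only the price curve thus improves (1) quadratically. Among work-conserving neutral mechanisms, a guarantee that does not vanish needs two numbers per bid.

## IV. Numerical Results

The table evaluates the proved bounds on $\mathcal U/\mathcal U_{max}$ over all $N$ and all $\theta\le\Theta$. Both RKM rows use $\beta=0.49$ and $\eta=5\cdot10^{-5}$, which satisfy (5).

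| Mechanism | $\Theta=16$ | $\Theta=256$ | $\Theta=10^4$ |
|---|---|---|---|
| Kelly, exact worst case | $1/17$ | $1/257$ | $1/10001$ |
| Power price, at least | $1/10$ | $1/26$ | $1/122$ |
| Any mechanism (6), at most | $1/5$ | $1/17$ | $1/101$ |
| RKM with $k=1.01$, at least | $0.366$ | $0.366$ | $0.366$ |
| RKM with $k=0.01$, at least | $0.485$ | $0.485$ | $0.485$ |

For the last row, existence of an NE is established in cases (b)–(d) of Theorem 2.

## V. Scope of the Countermeasure

### A. Finite Surcharges

A crude upper estimate of the stakes suffices to make all payments finite. Overestimating them has no effect on the equilibria.

**Theorem 6** *(Finite Surcharge).* Let $\beta>0$ and $L=\max_iU_i'(0)<\infty$. If $F>(1+\theta)L/\beta$, then RKM with surcharge $F$ has exactly the same NEs as RKM with $F=\infty$.

### B. Multiple Misbehaving Users

Our misbehaving user may control any number of accounts, but he must be a single decision maker. This restriction is needed.

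To see why, take a work-conserving mechanism that has a symmetric NE for $K+1$ benign users with $U_i(d)=d$. Replace $K$ of them by independent misbehaving users, each with $\theta=K$. Suppose first that the common strategy is not abstention. If one misbehaving user deviates to a share $y$ and a payment $t$, every other user receives $(1-y)/K$. His payoff is then $y-t-1$, which is the benign payoff up to a constant. If all abstain, he has nothing to destroy. In both cases the profile remains an NE, and it retains at most $1/(1+\theta)$ of the maximum utility.

Our results also rely on two features of the model of [4]: the misbehaving user cannot commit to a strategy in advance, and he does not value the payments of benign users. We make no claim about mixed equilibria, convergence of dynamics, or net utility.

## VI. Related Work

*Bandwidth Allocation Games:* The $3/4$ bound is due to Johari and Tsitsiklis [2], who also proved it optimal in a class of smooth market-clearing mechanisms with concave payoffs [6]. Caragiannis, Fotakis and Skoulakis [5] showed that power prices with $k\le1$ have worst-case efficiency exactly $E(k)$. Our proof of Theorem 3 combines Theorem 1 with the linearization of [2] and the one-variable optimization of [5]. These works have no misbehaving user.

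*Misbehaving Users:* The closest works are [3], which introduced the willingness model, and [4], which treats finite populations, further measures and differential pricing. Both analyze proportional allocation. Chakraborty et al. [7] price jobs against denial-of-service attacks in a different model, which uses an estimator of honest traffic. The observation behind Theorem 4, that an attacker of a linear user acts as a rival bidder, is familiar from two-player contests.

*Free Identities:* False-name bidding was studied by Yokoo et al. [8]. Pan et al. [9] show that the second-price auction is the only payment-normalized, non-wasteful, symmetric, truthful and Sybil-proof mechanism for linear utilities. A share cap is therefore not available in dominant strategies under their axioms. Li et al. [10] show that the proportional rule minimizes equilibrium concentration within a family of Sybil-proof power contests. Bids that combine quantities and money, and offsetting changes that leave the clearing price fixed, are familiar from Shapley–Shubik market games [11]. Our addition is the pair of rebates that gives such a change the sign (4).

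*Brief Summary:* We know of no earlier guarantee in this model that decays more slowly than $1/\theta$ when identities are free and the misbehaving user is not recognized.

## VII. Conclusion

At pure equilibria with one misbehaving user, the $1/(1+\theta)$ decay of the Kelly mechanism can be avoided. A price curve tuned to a bound $\Theta$ on the willingness factor achieves $(1+o(1))/\sqrt\Theta$, and no price curve does better. Adding reservations, with a prohibitive surcharge on overbooking, gives a constant. For linear utilities and work-conserving mechanisms, the optimal constant is $1/2$. For the whole class **P**, with existence required at every $\theta$, it lies in $[3/8,1/2]$, and its exact value remains open.

## Appendix: Proofs

### Proof of Theorem 1

Abstaining gives a finite payoff, so $R\le\beta$ at every NE.

*Step 1: Two best-effort bids are positive.* Suppose $z=0$. At an arbitrarily small cost, any player can add a tiny best-effort bid and take the whole remainder $1-R$. For a benign user this strictly increases his share unless $r_i=R>0$. So $N=1$ and $d_1=1$, and the game is **MAL**. But then the same move by $\mathcal A_0$ cuts $d_1$ to $r_1\le\beta$, a contradiction.

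If exactly one $x_i$ is positive, halving it changes no share and lowers $t_i$. Hence at least two are positive.

*Step 2: The exchange.* For $\beta=0$ nothing remains to be proved, so let $\beta>0$. Replace $(r_i,x_i)$ by $(r_i+\delta,\,x_i-\mu\delta)$, keeping both entries nonnegative and $R+\delta\le\beta$. The new total bid is $\mu(1-R-\delta)$, so $\mu$ and all shares are unchanged. By (3), the payment changes by (4).

Of two players with positive best-effort bids, one has $d_i\le1/2<\gamma$. If $R<\beta$, he gains from a small $\delta>0$. Hence $R=\beta$ and $\sum_jb_j=\gamma$. A player with $d_i>\gamma$ would then have $r_i>0$, and he would gain from a small $\delta<0$. ∎

### The Cost of a Deviation

The next two proofs use the following reduction to one variable. Fix a profile with the three properties in Theorem 1, and fix a player $i$. Put
$$p=\mu^k,\qquad z_{-i}=z-x_i>0,\qquad A=\gamma+r_i .$$
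Note that $A-d_i=\gamma-b_i>0$.

A deviation $(r,x)$ has finite cost exactly when $r\le r_i$. If it gives player $i$ the share $y$, the best-effort shares of the others sum to $A-y$. Therefore
$$\mu(y)=\frac{z_{-i}}{A-y},\qquad d_j(y)=r_j+\frac{x_j}{z_{-i}}(A-y)\quad(j\ne i).\tag{7}$$
Conversely, every pair with $0\le y<A$ and $0\le r\le\min\{y,r_i\}$ is obtained from $x=\mu(y)(y-r)$.

The payment is $\mu(y)^k[(1-\eta r_i)y-\eta r(\gamma-y)]$. Its minimum over $r$ is $C_i(y)=\mu(y)^kh(y)$, where
$$h(y)=\begin{cases}(1-\eta r_i-\eta\gamma)y+\eta y^2,&0\le y\le r_i,\\ y-\eta\gamma r_i,&r_i\le y\le\gamma,\\ (1-\eta r_i)y,&\gamma\le y<A.\end{cases}$$
The function $h$ is continuous, $h(0)=0$, and its one-sided derivatives lie in $[1-\eta,1]$. It is convex on $[0,\gamma]$, because its left derivative at $r_i$ is $1-\eta(\gamma-r_i)\le1$. Since $r_i\le d_i\le\gamma$, the current payment is $C_i(d_i)$. With one-sided derivatives at the break points,
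$$C_i'(y)=\mu(y)^k\Big[h'(y)+\frac{k\,h(y)}{A-y}\Big].\tag{8}$$

Let $G_i(y)=U_i(y)$ for $i\ge1$, and let $G_0(y)=-\theta\sum_{j\ge1}U_j(d_j(y))$. Then
$$G_0'(y)=\theta\sum_{j\ge1:\,x_j>0}\frac{x_j}{z_{-0}}\,U_j'(d_j(y)).\tag{9}$$
Player $i$ is playing a best response if and only if $d_i$ maximizes $G_i-C_i$ on $[0,A)$.

### Proof of Theorem 2

*Step 1: A stationary profile.* Let $D$ be the set of allocations to the players with $\sum_id_i=1$ and $0\le d_i\le\gamma$. It is compact and convex. It is nonempty, because there are at least two players and $\gamma>1/2$.

Put $c=(\gamma+\frac12)/2$. Let $g(y)=y$ on $[0,\frac12]$, let $g(y)=0$ for $y\ge c$, and let $g$ be affine in between. On $D$ we have $\sum_jg(d_j)\ge\beta$. Indeed, either all shares are at most $1/2$ and the sum is one, or the players other than the largest contribute $1-\max_jd_j$. The inequality is strict if $\max_jd_j<\gamma$.

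For $\mathbf d\in D$, define
$$r_i=\frac{\beta\,g(d_i)}{\sum_jg(d_j)}\quad(r_i=0\text{ if }\beta=0),\qquad b_i=d_i-r_i\ge0 .$$
Then $\sum_ir_i=\beta$ and $\sum_ib_i=\gamma$. Define also
$$M_i=U_i'(d_i)(\gamma-b_i)\quad(i\ge1),\qquad M_0=\theta\sum_{j\ge1:\,d_j>0}U_j'(d_j)\,b_j,$$
$$\pi_i=\frac{M_i}{\gamma-b_i+k(d_i-\eta\gamma r_i)} .$$
The denominators are positive. The function $M_0$ is continuous, since $U_j'(d_j)b_j\le U_j(d_j)-U_j(0)\to0$ as $d_j\to0$. Thus each $\pi_i$ is a continuous map from $D$ to $[0,\infty]$.

The Hartman–Stampacchia theorem [12] states that, for a continuous map $f$ from a nonempty compact convex set $D\subset\mathbb R^n$ to $\mathbb R^n$, some $\mathbf d\in D$ satisfies $f(\mathbf d)\cdot(\mathbf d'-\mathbf d)\le0$ for all $\mathbf d'\in D$. Apply it to $f_i=\arctan\pi_i$. Moving a small amount from player $i$ to player $j$ shows that
$$\pi_i\ge\pi_j\quad\text{whenever }d_i>0\text{ and }d_j<\gamma.\tag{10}$$

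Suppose that $d_i=\gamma$ for some $i$. Then $b_i=\gamma$, all other $b_j$ vanish, and $\pi_i=0$. Every other player has $d_j\le\beta<\gamma$ and $\pi_j>0$, contradicting (10).

So all shares are below $\gamma$. At least two are positive, and $r_i<d_i$ whenever $d_i>0$. By (10), the players with positive shares have a common value $\pi_i=p$, and the others have $\pi_i\le p$. One of the former is benign, so $0<p<\infty$.

Set $x_i=p^{1/k}b_i$. The profile $(r_i,x_i)_i$ produces $\mathbf d$ and $\mu^k=p$, and it has the three properties in Theorem 1. For every player, $G_i'(d_i)=M_i/(\gamma-b_i)$. By (8),
$$G_i'(d_i)\le C_i'(d_i)=p\Big[1+\frac{k(d_i-\eta\gamma r_i)}{\gamma-b_i}\Big],\quad\text{with equality if }d_i>0.\tag{11}$$

It now suffices to find, for each player, a positive weight $w$ on $[0,A)$ such that:

- (W1) $wG_i'$ is nonincreasing;
- (W2) $wC_i'$ is at most its value at $d_i$ to the left of $d_i$, and at least that value to the right.

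Together with (11), these give $G_i'\ge C_i'$ to the left of $d_i$ and $G_i'\le C_i'$ to the right. So $d_i$ is a global maximizer.

*Step 2: All players in cases (a)–(c), and benign players in case (d).* Take $w=1$ if $k\le1$, and $w(y)=(A-y)^2$ if $k>1$.

For benign players, (W1) follows from concavity. For $\mathcal A_0$ with linear utilities, it holds because $G_0'$ is a positive constant. For $\mathcal A_0$ with $k>1$, (7) and (9) give
$$(A-y)^2G_0'(y)=\theta\sum_{j\ge1:\,x_j>0}\frac{z_{-0}}{x_j}\Big(1-\frac{r_j}{d_j(y)}\Big)^2d_j(y)^2\,U_j'(d_j(y)).$$
By (P2), each term is nondecreasing in $d_j(y)$, which decreases in $y$. So (W1) holds here too.

For (W2), write $wC_i'=z_{-i}^k(A-y)^{-\kappa}B(y)$, where
$$B=h'+\frac{kh}{A-y}\quad(k\le1),\qquad B=(A-y)h'+kh\quad(k>1).$$
On $[0,\gamma)$, $h$ is convex and increasing, so $B$ is positive and nondecreasing. For $k>1$, this uses that $h(y)+(A-y)h'(y)$ is the value at $A$ of the tangent at $y$, which is nondecreasing in $y$. Thus $wC_i'$ is nondecreasing on $[0,\gamma)$. If $r_i=0$, this interval is the whole domain.

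If $r_i>0$, then $d_i<c$, and we must also treat $y\in[\gamma,A)$. Since $r_i<1/2$,
$$\frac{A-d_i}{A-y}\ge\frac{r_i+\gamma-c}{r_i}\ge1+2(\gamma-c)=\frac32-\beta .$$
Let $\bar B$ be the expression $B$ with $h$ replaced by the identity. It is nondecreasing on $[0,A)$, and $(1-\eta)\bar B\le B\le\bar B$. Hence $B(y)\ge(1-\eta)B(d_i)$, and (5) gives $w(y)C_i'(y)\ge w(d_i)C_i'(d_i)$. This proves (W2).

*Step 3: The misbehaving user in case (d).* By (11), every benign user with $x_j>0$ has $U_j'(d_j)\ge p$. So (9) gives $G_0'(d_0)\ge\theta p$. Applying (11) to $\mathcal A_0$ and using $b_0\le d_0$, we get
$$\theta\le1+\frac{k\,d_0}{\gamma-d_0}.\tag{12}$$
Since $\theta>4$ and $k\le\frac12-\beta=2(\gamma-c)$, it follows that $\gamma-d_0\le k/3<\gamma-c$. Thus $d_0>c$, so that $r_0=0$, $A=\gamma$ and $h(y)=y$.

All benign shares are now below $1/2$. Therefore $r_j/\beta=x_j/z_{-0}=d_j/(1-d_0)$ for $j\ge1$, and (7) becomes
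$$d_j(y)=d_j\,\frac{1-y}{1-d_0}.$$
Take $w(y)=(1-y)^2$. Then (W1) follows from (9) and (P2).

By (8), $wC_0'=\mu(y)^kJ(y)$, where
$$J(y)=(1-y)^2\Big(1+\frac{ky}{\gamma-y}\Big)=(1-k)(1-y)^2+k\gamma\Big(\frac{\beta^2}{\gamma-y}+2\beta+\gamma-y\Big).$$
The function $J$ is convex, because $k<1$. By (12), $J(d_0)\ge\beta^2\theta\ge1=J(0)$. Convexity then gives $J\le J(d_0)$ on $[0,d_0]$ and $J\ge J(d_0)$ on $[d_0,\gamma)$. Since $\mu(y)$ is increasing, (W2) follows. ∎

### Proof of Theorem 3

Fix an NE, and put $v_i=U_i'(d_i)$. By Theorem 1, formula (8) applies. Small increases and decreases of a benign user's share give
$$v_i\le p\Big(1+\frac{kd_i}{\gamma-b_i}\Big),\qquad\text{and}\qquad v_i\ge(1-\eta)p\ \text{ if }d_i>0.\tag{13}$$
In particular, all $v_i$ are finite. Let $v=\max_{i\ge1}v_i$, and let $s$ be the share of a benign user attaining this maximum. Put
$$S=\sum_{i\ge1}d_i,\qquad u=\frac1v\sum_{i\ge1}v_id_i ,$$
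so that $s\le u\le1$.

*Step 1: Linearization.* Let $H=\sum_{i\ge1}(U_i(d_i)-v_id_i)$. Concavity gives $H\ge0$ and $\mathcal U_{max}\le H+v$. Since $\mathcal U=H+vu$,
$$\mathcal U/\mathcal U_{max}\ge u.\tag{14}$$
The maximizing user has best-effort share at most $s\le\gamma$. So (13) gives
$$\frac pv\ge\frac{\gamma-s}{\gamma-s+ks},\qquad u\ge s+(1-\eta)(S-s)\frac pv.\tag{15}$$

*Step 2: Optimization over $s$.* Let $T=\min\{S,\gamma\}$. If $s\ge T$, then $u\ge T$. Otherwise put $y=T-s>0$. By (15),
$$\frac u{1-\eta}\ge s+\frac{y^2}{y+ks}=T-\frac{ksy}{y+ks}.$$
Moreover,
$$T(y+ks)=y^2+ks^2+(1+k)sy\ge(1+\sqrt k)^2sy .$$
In both cases, therefore,
$$u\ge(1-\eta)E(k)\min\{S,\gamma\}.\tag{16}$$
In **NOM** we have $S=1$. In **MAL**, Theorem 1 gives $S=1-d_0\ge\beta$, and $\gamma>\beta$. Now apply (14). ∎

### Proof of Theorem 4

Take an NE of **MAL** with $N=1$ and $U_1(d)=d$. Then $d_1\ge b>0$, so $\mathcal A_1$ does not abstain. Against his strategy, every strategy of $\mathcal A_0$ gives $d_0+d_1=1$. The payoff of $\mathcal A_0$ is therefore $\theta d_0-t_0-\theta$.

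The same profile is thus an NE of **NOM** for two linear users with valuations $\theta$ and $1$. In that game $\mathcal U_{max}=\theta$, so
$$a\le\frac{\theta(1-d_1)+d_1}\theta\le1-\Big(1-\frac1\theta\Big)b.\qquad\blacksquare$$

### Proof of Theorem 5

**Part (i).** Let $\sigma=1/(1+\sqrt\theta)$. We use the identities
$$\sqrt\theta\,\sigma=1-\sigma,\qquad\sqrt\theta\,(1-\sigma)=\theta\sigma,\qquad(\theta-1)\sigma=\sqrt\theta-1.\tag{17}$$
Suppose that an NE has total bid $z$ and benign share $s>\sigma$. We show that $x_1=\sigma z$, $x_0=(1-\sigma)z$ is also an NE.

Put $p=P(z)$. Since $\mathcal A_1$ could abstain, $p\le1$. In both profiles $x_1>0$, so $\mathcal A_0$ acts as a linear user with valuation $\theta$, as in the proof of Theorem 4. Both valuations are at least $p$, so neither player gains by abstaining.

Define $\Delta(\tau)=P((1+\tau)z)-p$. Consider a player with valuation $v$ and share $a$ who changes his bid by $\tau z$, where $\tau>-a$. His share becomes $(a+\tau)/(1+\tau)$. The change is unprofitable if and only if
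$$\Delta(\tau)\ge\ell(v,a):=\frac{(v-p)(1-a)\,\tau}{a+\tau}.\tag{18}$$
We know (18) for $(v,a)=(1,s)$ and $(\theta,1-s)$. We must prove it for $(1,\sigma)$ and $(\theta,1-\sigma)$.

*Case 1: $\tau>0$.* Here $\ell$ is nonincreasing in $a$, so $\Delta(\tau)\ge\ell(\theta,1-s)\ge\ell(\theta,1-\sigma)$. Next, $\theta-p\ge\theta(1-p)$, and (17) gives
$$\theta\sigma(\sigma+\tau)=(1-\sigma)(1-\sigma+\sqrt\theta\,\tau)\ge(1-\sigma)(1-\sigma+\tau).$$
These two inequalities imply $\ell(\theta,1-\sigma)\ge\ell(1,\sigma)$. So (18) holds for both players.

*Case 2: $\tau=-y<0$.* Write $\Gamma=-\Delta(\tau)$. Since $P\ge0$, we have $\Gamma\le p$. For $y<\sigma$, the known condition for $(1,s)$ gives
$$\Gamma\le\frac{(1-p)(1-s)y}{s-y}\le\frac{(1-p)(1-\sigma)y}{\sigma-y},$$
which is (18) for $(1,\sigma)$.

For $(\theta,1-\sigma)$, let $y<1-\sigma$. We may assume $\Gamma>0$. Then
$$\Gamma(\sigma-y)\le(1-p)(1-\sigma)y .$$
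This was just shown for $y<\sigma$, and for $y\ge\sigma$ the left side is nonpositive. Multiply by $\sqrt\theta$, and use (17) and $\Gamma\le p$:
$$\Gamma(1-\sigma-y)\le y\big[(1-p)\theta\sigma+(\sqrt\theta-1)\Gamma\big]\le y\big[(1-p)\theta\sigma+(\theta-1)\sigma p\big]=(\theta-p)\sigma y .$$
This is (18) for $(\theta,1-\sigma)$. The new profile is therefore an NE, and its ratio is $\sigma$.

**Part (ii).** Put $q=\Theta^{1/4}$, so that $k=q^3>1$. An NE exists by Theorem 2(a). Fix any NE, and use the notation of the proof of Theorem 3, with $\gamma=1$ and $\eta=0$. By (14), it suffices to show $u\ge1/(1+(1+q)^2)$.

If $S=1$, then (16) gives $u\ge E(k)\ge1/(1+q^{3/2})$, which is enough.

Otherwise $d_0=1-S>0$, so $G_0'(d_0)=C_0'(d_0)$. By (8) and (9), this reads
$$\theta u=\frac pv\big[k-(k-1)S\big].$$
By (13), $u\ge Sp/v$. Combining these with (15) and $s\le u$ gives
$$(\theta+k-1)u\ge\frac{kp}v\ge\frac{k(1-u)}{1-u+ku}.$$
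Hence $(q^4+q^3)(1+q^3u)\,u\ge q^3(1-u)$. If $u>q^{-2}$, we are done. If not, then $1+q^3u\le1+q$, so $(1+q)^2u\ge1-u$, as required. ∎

### Proof of Theorem 6

Take an NE of the game with finite $F$. Comparison with abstention shows that $t_i\le Ld_i$ for $i\ge1$, and that $t_0\le\theta L$. So the payments total at most $(1+\theta)L<F\beta$. If $R>\beta$, the surcharges alone would exceed $F\beta$, and all other payments are nonnegative. Hence $R\le\beta$. Raising $F$ to infinity leaves the payoffs at this profile unchanged and improves no deviation, so the profile remains an NE.

Conversely, take an NE for $F=\infty$. By Theorem 1, $R=\beta$ and $z_{-i}>0$ for every $i$. Only the deviations $(r_i+\delta,x)$ with $\delta>0$ need checking. Compare such a deviation with $(r_i,x)$, which is not profitable. Both give the same $\mu$ and the same best-effort shares. After scaling, the first transfers
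$$\frac{\beta(r_i+\delta)}{\beta+\delta}-r_i=\frac{\delta(\beta-r_i)}{\beta+\delta}\in[0,\delta]$$
units of reserved resource from the other players to player $i$. This does not lower his payment (3), and it is worth at most $\max\{1,\theta\}L\delta$ to him. The surcharge is at least $F\delta$, which is larger. So the deviation is not profitable. ∎
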